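# A short analysis of efficient contextual partial monitoring with general function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Balagopalan, Qin, Jun and Zhang (2026) reduce stochastic contextual partial monitoring to regression. They show that $\epsilon$-greedy has regret of order $T^{2/3}$ in globally observable games, and that inverse gap weighting has regret of order $\sqrt T$ in locally observable games. We give a short proof of these guarantees for the same algorithms, tunings and assumptions, with the same dependence on every parameter. The proof uses no earlier result on partial monitoring. Its main step is an integral over thresholds, which bounds the error in a loss difference using an arbitrary witness of local observability, however large. No bounded witness or spanning in-tree has to be constructed. The argument also gives the offline-oracle guarantees, without their $\log^2T$ factor.

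## 1 Introduction

A contextual partial monitoring game has $k\ge2$ actions, $d$ outcomes and an alphabet $\Sigma$ of $m$ symbols. It is specified by known matrices $\boldsymbol L\in[0,1]^{k\times d}$ and $\boldsymbol\Phi\in\Sigma^{k\times d}$. In round $t$ a context $x_t$ arrives, possibly from an adversary, and the learner draws an action $A_t\sim p_t$. An outcome $O_t$ is drawn independently from an unknown distribution $q^*(x_t)$. The learner pays $L_{A_tO_t}$ but sees only $\Phi_{A_tO_t}$. With $L_a$ denoting row $a$ of $\boldsymbol L$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(p_t^\top\boldsymbol Lq^*(x_t)-\min_aL_aq^*(x_t)\Big).$$

**Example: label-efficient prediction.** The learner either guesses a binary label, with zero-one loss and no feedback, or buys the label at a cost below $1/2$. The two guesses can be compared only by buying labels. Under any estimate of the label distribution, however, buying is cheaper than the worse guess. So the worse guess can be evaluated using actions that look at least as good as it does. Our proof rests on a quantitative form of this observation.

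**Related work: partial monitoring with side information.** The contextual problem goes back to Bartók and Szepesvári (2012). The exponents $1/2$ and $2/3$ come from the classification of finite games (Bartók et al., 2014). Balagopalan et al. (2026), abbreviated BQJZ below, attain both exponents efficiently for general model classes. Their algorithm, E2D.PMSide, follows the framework of Foster et al. (2021). In locally observable games it explores by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

The main result of BQJZ consists of a general reduction (their Theorem 3.1) and the two rates derived from it (their Corollaries 1 and 2). Most of the work is in the locally observable rate. They bound a coverage objective through a vector-valued reference witness, and then relax the bound along a spanning in-tree. This relies on two lemmas of Lattimore and Szepesvári (2020), one constructing the tree and one constructing witnesses of norm $O(m)$. We know of no other proof of the result. How much of this construction is needed?

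**Contributions.** (1) We prove the reduction and both rates with explicit constants. The complete proof is in Appendix B, and its only outside ingredient is the description of a polytope by its facets. (2) We show that the size of a local witness is irrelevant, which removes the bounded-witness lemma from the argument. (3) We obtain the offline-oracle guarantees from one contracting recursion. Appendix A credits the ideas retained from earlier work.

## 2 Preliminaries

**Basic notation.** The probability simplex on $n$ points is $\Delta(n)$. For distributions $\mu,\nu$ on a finite set, let $D_{\mathrm H}^2(\mu\mid\nu)=\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2$. By Cauchy–Schwarz, every event $B$ satisfies
$$|\mu(B)-\nu(B)|\le\tfrac12\|\mu-\nu\|_1\le D_{\mathrm H}(\mu\mid\nu).\tag{1}$$

**Signal matrix.** Let $\boldsymbol S_cq$ be the law of $\Phi_{cO}$ when $O\sim q$. For $q,q'\in\Delta(d)$ and $p\in\Delta(k)$, write
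$$h_c=D_{\mathrm H}(\boldsymbol S_cq\mid\boldsymbol S_cq'),\qquad H_p(q,q')=\sum_cp_ch_c^2 .$$

### 2.1 Structure of partial monitoring games

The *cell* of action $a$ is $\mathcal C_a=\{v\in\Delta(d):L_av\le L_cv\text{ for all }c\}$. The set $\Pi$ of *Pareto optimal* actions consists of those with $\dim\mathcal C_a=d-1$. Two actions $a,c\in\Pi$ are *neighbors* if $\dim(\mathcal C_a\cap\mathcal C_c)=d-2$. The game is *non-degenerate* if every action with a nonempty cell belongs to $\Pi$. Interiors are taken within the hyperplane $\sum_ov_o=1$.

**Fact 2.1** (Schrijver, 1986, Theorem 8.1). If finitely many linear inequalities define a full-dimensional polytope $P$, then $P$ is already defined by those among them whose equality set meets $P$ in a facet.

### 2.2 Observability

A *witness* for actions $a,b$ is a function $w:[k]\times\Sigma\to\mathbb R$ such that $L_{ao}-L_{bo}=\sum_cw(c,\Phi_{co})$ for every $o$. The game is *globally observable* if every pair has a witness $w_{(a,b)}$, and we then set $\beta=\max_{a,b}\|w_{(a,b)}\|_\infty$. It is *locally observable* if, in addition, every pair of neighbors has a witness that vanishes on all other actions.

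**Assumption 2.1** (as in BQJZ). The game is globally observable and non-degenerate, and the rows of $\boldsymbol L$ are distinct.

### 2.3 The E2D.PMSide algorithm

Given an estimate $u\in\Delta(d)$, choose a greedy action $b\in\arg\min_aL_au$. Non-degeneracy gives $b\in\Pi$. The *estimated gaps* are $g_a=(L_a-L_b)u\in[0,1]$. BQJZ use two exploration rules with a parameter $\gamma>0$.

- **$\epsilon$-Greedy.PMSide.** With $\epsilon=k\beta/\sqrt\gamma$, play a uniformly random action with probability $\epsilon$, and otherwise play $b$.
- **SquareCB.PMSide.** With $\kappa=\gamma/(8km^2)$, set $p_a=1/(k+\kappa g_a)$ for $a\in\Pi\setminus\{b\}$, and give the remaining mass to $b$.

In round $t$, E2D.PMSide obtains $\hat q_t$ from an online oracle and applies one of these rules to $u=\hat q_t(x_t)$. The oracle has *Hellinger regret bound* $R=\overline{\mathrm{Reg}}^{\mathrm H}_{\mathrm{On}}(\mathcal Q,T,\delta)$ if, with probability at least $1-\delta$,
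$$\sum_{t=1}^TH_{p_t}\big(q^*(x_t),\hat q_t(x_t)\big)\le R.\tag{2}$$
The model class $\mathcal Q\ni q^*$ enters the analysis only through (2).

BQJZ state their reduction in terms of
$$\mathcal V_\gamma(u,p)=\sup_{\lambda\in\Delta(\Pi)}\Big[(p-\lambda)^\top\boldsymbol Lu+\frac{\mathrm{Coverage}(p,\lambda)}\gamma\Big],\qquad
\mathrm{Coverage}(p,\lambda)=\sup_{q,q'}\frac{\big((\lambda-p)^\top\boldsymbol L(q-q')\big)^2}{H_p(q,q')},$$
where $0/0=0$. Our proof of the rates uses neither quantity.

## 3 Regret guarantees for contextual partial monitoring

We compare each action with the greedy one. For $q,q'\in\Delta(d)$, put
$$\mathrm{err}_a=(L_a-L_b)(q-q').$$

**Definition 3.1.** A distribution $p$ is *$(\gamma,V)$-balanced at $u$* if
$$\sum_ap_ag_a\le V\qquad\text{and}\qquad\mathrm{err}_a^2\le2\gamma\,(g_a+V)\,H_p(q,q'),\tag{3}$$
where the second inequality holds for all $q,q'\in\Delta(d)$ and all $a\in\Pi\cup\operatorname{supp}p$.

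**Theorem 3.1** (Regret of E2D.PMSide). *Fix $\gamma>0$. On the event (2), and hence with probability at least $1-\delta$, the following hold.*

*(a) If every $p_t$ is $(\gamma,V)$-balanced at $\hat q_t(x_t)$, then $\mathrm{Reg}_T\le4TV+\gamma R$.*

*(b) For arbitrary $p_t$, we have $\mathrm{Reg}_T\le T\max_t\mathcal V_\gamma(\hat q_t(x_t),p_t)+\gamma R$.*

The proof is in Appendix B.1. Part (b) is Theorem 3.1 of BQJZ. Its proof is already short, and we include it for completeness. The rates follow from part (a), whose hypothesis can be checked directly.

### 3.1 Globally observable games

**Lemma 3.1.** *If $\gamma\ge k^2\beta^2$, the output of $\epsilon$-Greedy.PMSide is $(\gamma,\,2k\beta/\sqrt\gamma)$-balanced at $u$.*

The proof is in Appendix B.2. Theorem 3.1(a) now bounds the regret by $8Tk\beta/\sqrt\gamma+\gamma R$, which gives the first rate.

**Corollary 1.** *Let $\gamma=(Tk\beta/R)^{2/3}$, and suppose $\gamma\ge k^2\beta^2$. With probability at least $1-\delta$, E2D.PMSide with $\epsilon$-Greedy.PMSide satisfies*
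$$\mathrm{Reg}_T\le9\,(T^2k^2\beta^2R)^{1/3}.$$

This includes the range $\gamma>16k^2\beta^2$ treated by BQJZ.

### 3.2 Locally observable games

**Lemma 3.2.** *In a locally observable game, the output of SquareCB.PMSide with any $0<\kappa\le\gamma/(8km^2)$ is $(\gamma,\,k/\kappa)$-balanced at $u$.*

The proof is in Appendix B.3. For $\kappa=\gamma/(8km^2)$, Theorem 3.1(a) bounds the regret by $32Tm^2k^2/\gamma+\gamma R$, which gives the second rate.

**Corollary 2.** *Let the game be locally observable, and let $\gamma=mk\sqrt{T/R}$. With probability at least $1-\delta$, E2D.PMSide with SquareCB.PMSide satisfies*
$$\mathrm{Reg}_T\le33\,mk\sqrt{TR}.$$

#### 3.2.1 Evaluating an action through better actions

Local observability is used only to prove the following inequality.

**Lemma 3.3.** *In a locally observable game, for all $u,q,q'\in\Delta(d)$ and $a\in\Pi$,*
$$|\mathrm{err}_a|\le4m\sum_{c\in\Pi:\ g_c\le g_a}h_c .$$

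This is also proved in Appendix B.3. Inverse gap weighting plays every action in the sum with probability at least $1/(k+\kappa g_a)$. Lemma 3.2 therefore follows by one application of Cauchy–Schwarz.

**Offline oracle-efficient algorithms.** Condition (3) holds for every pair $q,q'$, so it also controls an estimate fitted after $p$ has been played. Appendix C uses this to analyze OE2D.PMSide, the offline-oracle algorithm of BQJZ.

## 4 Conclusion and future work

The $\sqrt T$ guarantee comes from two facts: a Pareto optimal action with a positive gap has a better neighbor, and errors across neighbors are at most $2m$ times the errors in their feedback laws. Each takes a few lines to prove. The threshold argument needs a witness involving only two actions, so it does not apply to the wider notion of local observability used for degenerate games. We also leave open whether the factor $mk$ is optimal.

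## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- K. Balagopalan, H. Qin, K.-S. Jun and C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.
- G. Bartók, D. P. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.
- G. Bartók and C. Szepesvári. Partial monitoring with side information. ALT, 2012.
- F. Di Gennaro, K. Eldowa and N. Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.
- D. J. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
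- D. J. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. ALT, 2019a.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019b.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.
- H. Qin and C. Zhang. Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026a.
- H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026b.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research, 2022.

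# Appendix

## A Additional discussion of related work

**Ideas retained.** Descending through neighbors, perturbing away ties and summing feedback errors along a path all come from Lattimore and Szepesvári (2019b, 2020). Finding the next neighbor from a violated facet is the usual improvement step of the simplex method. Di Gennaro et al. (2025, Lemma 4) give a qualitative counterpart of Lemma 3.3 for linear games. BQJZ observed that inverse gap weighting puts enough mass on descending paths.

Condition (3) is a single-action form of the low-regret and good-coverage conditions of Agarwal et al. (2014), Simchi-Levi and Xu (2022), and Qin and Zhang (2026a,b). The comparison of true and estimated gaps across epochs in Appendix C also comes from those works.

**What changes.** Earlier analyses obtain their constants by constructing a witness of small norm (Lattimore and Szepesvári, 2019a, 2020). We instead apply the classical layer-cake formula to an arbitrary witness. We have not seen it used for this purpose. The table compares the two proofs.

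| Step | BQJZ | This paper |
|---|---|---|
| Factor $m$ | Imported construction of a bounded witness | One integral, valid for any witness |
| Geometry | Imported construction of a decreasing spanning in-tree | A violated facet gives a better neighbor |
| Combining neighbors | Reference witness and sparse relaxation (their Lemmas C.1 and 3.3) | Triangle inequality |
| Exploration | Coverage objective maximized over mixed comparators | Cauchy–Schwarz for one action |
| Offline oracle | Off-policy lemma and two coupled inductive bounds over policies | One inductive bound over actions |

## B Analysis of E2D.PMSide

### B.1 Proof of Theorem 3.1

Fix a round. Put $p=p_t$, $q=q^*(x_t)$, $q'=u=\hat q_t(x_t)$ and $H=H_p(q,u)$. Let $a^*$ be optimal under $q$. By non-degeneracy, $a^*\in\Pi$.

(a) Let $\eta=V+\gamma H/2$. By (3) and AM–GM, $|\mathrm{err}_a|\le g_a+\eta$ for $a\in\Pi\cup\operatorname{supp}p$. Since $(L_a-L_b)q=g_a+\mathrm{err}_a$, we get
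$$-\eta\le(L_a-L_b)q\le2g_a+\eta .$$
Average the upper bound over $a\sim p$, and use the lower bound at $a^*$. The regret of the round is at most $2V+2\eta=4V+\gamma H$.

(b) Let $\lambda$ be the point mass at $a^*$, and let $C=\mathrm{Coverage}(p,\lambda)$, which we may assume finite. The regret of the round is $(p-\lambda)^\top\boldsymbol Lu+(p-\lambda)^\top\boldsymbol L(q-u)$. The second term is at most $\sqrt{CH}\le C/\gamma+\gamma H$. The total is therefore at most $\mathcal V_\gamma(u,p)+\gamma H$.

In both cases, sum over rounds and apply (2). ∎

### B.2 Proof for $\epsilon$-Greedy.PMSide

*Proof of Lemma 3.1.* Here $V=2\epsilon$. Since $g_b=0$ and $g_a\le1$, we have $\sum_ap_ag_a\le\epsilon\le V$. The witness for $(a,b)$ and (1) give
$$|\mathrm{err}_a|=\Big|\sum_c\big\langle w_{(a,b)}(c,\cdot),\,\boldsymbol S_cq-\boldsymbol S_cq'\big\rangle\Big|\le2\beta\sum_ch_c .$$
Every $p_c$ is at least $\epsilon/k$, so Cauchy–Schwarz yields
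$$\mathrm{err}_a^2\le\frac{4\beta^2k^2}{\epsilon}H_p(q,q')=2\gamma V\,H_p(q,q').\qquad∎$$

### B.3 Proofs for SquareCB.PMSide

*Proof of Lemma 3.3.* **Step 1: two neighbors.** We show that any neighbors $a,c$ satisfy
$$|(L_a-L_c)(q-q')|\le2m\,(h_a+h_c).\tag{4}$$
Local observability gives functions $f,f':\Sigma\to\mathbb R$ with $L_{ao}-L_{co}=f(\Phi_{ao})-f'(\Phi_{co})$. This difference lies in $[-1,1]$. Hence every number between $f(\Phi_{ao})$ and $f'(\Phi_{co})$ belongs to
$$U=\bigcup_{\sigma\in\Sigma}[f(\sigma)-1,\,f(\sigma)+1],$$
a set of length at most $2m$. It follows that, for every $o$,
$$L_{ao}-L_{co}=\int_U\Big(\mathbf 1\{f(\Phi_{ao})>s\}-\mathbf 1\{f'(\Phi_{co})>s\}\Big)\,ds .$$
Multiply by $q_o-q'_o$ and sum over $o$. For each $s$, the first indicator is an event determined by the feedback of $a$, so by (1) it contributes at most $h_a$ in absolute value. The second contributes at most $h_c$. Integrating over $U$ proves (4).

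**Step 2: descent to $b$.** We may assume that $u$ is interior to $\mathcal C_b$. Indeed, moving $u$ slightly into the interior keeps $b$ greedy, leaves $\mathrm{err}_a$ unchanged and preserves every strict inequality $g_c>g_a$. The sum in the lemma can therefore only shrink.

Now $b$ is the unique minimizer at $u$. If $a$ tied with it, the linear function $L_a-L_b$ would be nonnegative on $\mathcal C_b$ and zero at an interior point, forcing $L_a=L_b$.

Let $a\in\Pi\setminus\{b\}$, so that $u\notin\mathcal C_a$. By Fact 2.1, $u$ violates a facet-defining inequality of $\mathcal C_a$. Since $u\in\Delta(d)$, this inequality is $L_av\le L_cv$ for some $c$. Thus $g_c<g_a$, and the facet is $\mathcal C_a\cap\mathcal C_c$. In particular $\mathcal C_c$ is nonempty, so $c\in\Pi$ and $c$ is a neighbor of $a$.

Repeating this step gives a path of neighbors from $a$ to $b$ with strictly decreasing gaps. Sum (4) along the path. Each action on it has gap at most $g_a$ and is counted at most twice, which proves the lemma for $a\ne b$. For $a=b$ we have $\mathrm{err}_b=0$. ∎

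*Proof of Lemma 3.2.* Here $V=k/\kappa$. Each $p_ag_a$ is at most $1/\kappa$, so $\sum_ap_ag_a\le V$.

Every action other than $b$ has probability at most $1/k$, so $p_b\ge1/k$. Hence $1/p_c\le k+\kappa g_c$ for all $c\in\Pi=\operatorname{supp}p$. For $a\in\Pi$, Lemma 3.3 and Cauchy–Schwarz give
$$\mathrm{err}_a^2\le16m^2\Big(\sum_{c\in\Pi:\ g_c\le g_a}\frac1{p_c}\Big)H_p(q,q')\le16m^2k\kappa\,(V+g_a)\,H_p(q,q').$$
Since $16m^2k\kappa\le2\gamma$, this is (3). ∎

This completes the proofs of Theorem 3.1 and Corollaries 1 and 2.

**Remark** (Bounds on the coverage objective; not used elsewhere). For balanced $p$ and $\lambda\in\Delta(\Pi)$, Jensen's inequality gives
$$\big((\lambda-p)^\top\boldsymbol L(q-q')\big)^2\le2\sum_a(\lambda_a+p_a)\,\mathrm{err}_a^2\le4\gamma\,(\lambda^\top g+3V)\,H_p(q,q').$$
Hence $\mathcal V_{4\gamma}(u,p)\le4V$. This recovers the intermediate bounds of BQJZ on their objective, up to a factor of 4 in its parameter.

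Their constant in the local case relies on the bound $\|w\|_\infty\le m/2$ quoted in their Lemma G.3, which is too small by a constant factor. Take $L_1=(0,1,0)$, $L_2=(1,0,1)$, $\Phi_1=(1,2,2)$ and $\Phi_2=(1,1,2)$. Then $m=2$, but every witness for the pair $(1,2)$ has $w(1,1)+w(2,2)=-3$. Corollary 2 shows that their regret guarantee holds with their original tuning nonetheless.

## C Contextual partial monitoring: reduction to offline regression

### C.1 OE2D.PMSide

Suppose the contexts are i.i.d. Fix epochs $0=\tau_0<\dots<\tau_N=T$, of lengths $n_\ell=\tau_\ell-\tau_{\ell-1}$, and parameters $0<\gamma_1\le\dots\le\gamma_N$. For $\ell\ge2$, an offline oracle fits $\hat q_\ell$ to the data of epoch $\ell-1$. The policy $p_\ell(x)$ applies one of the two rules, the same in all epochs, to $\hat q_\ell(x)$ with parameter $\gamma_\ell$.

BQJZ specify the first policy only approximately, and their analysis assumes it has the same guarantee as the later ones. We obtain it from the same rule with an arbitrary estimate $\hat q_1$.

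Assume that Lemma 3.1 or Lemma 3.2 applies in every epoch, and let $V_\ell$ be the value it supplies. Define
$$E_\ell(x)=H_{p_{\ell-1}(x)}\big(\hat q_\ell(x),q^*(x)\big),\qquad r_\ell(x)=p_\ell(x)^\top\boldsymbol Lq^*(x)-\min_aL_aq^*(x).$$
The quantity to bound is the context-averaged regret $\widetilde{\mathrm{Reg}}_T=\sum_\ell n_\ell\,\mathbb E_x\,r_\ell(x)$.

### C.2 Regret analysis

**Theorem C.1** (Regret of OE2D.PMSide). *For every context $x$ and every $\ell\ge2$,*
$$r_\ell(x)\le2V_\ell+\frac1{\gamma_\ell}\Big[2^{2-\ell}\gamma_1+\sum_{i=2}^\ell2^{i-\ell}\big(\gamma_{i-1}V_{i-1}+8\gamma_i^2E_i(x)\big)\Big].$$

All the powers of two here are at most 1, and $r_1\le1$. Averaging over $x$, summing over epochs and inserting the oracle's bounds on $\mathbb E_xE_i(x)$ therefore gives Theorem D.2 of BQJZ, for any schedule. Lemma 3.2 allows their offline choice $\kappa=\gamma_\ell/(8k^2m^2)$, for which $V_\ell=8m^2k^3/\gamma_\ell$.

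*Proof.* Fix $x$ and omit it from the notation. Actions range over the common support of the policies, which is $[k]$ or $\Pi$. Let $g^*_a$ and $g^\ell_a$ be the gaps under $q^*$ and $\hat q_\ell$. Set $\rho_1=1/2$ and, for $\ell\ge2$,
$$\theta_\ell=\frac{\gamma_{\ell-1}}{4\gamma_\ell}\le\frac14,\qquad\rho_\ell=\theta_\ell\,(2\rho_{\ell-1}+V_{\ell-1})+2\gamma_\ell E_\ell .$$
We prove by induction that
$$|g^\ell_a-g^*_a|\le\tfrac12g^*_a+2\rho_\ell\quad\text{for all }a.\tag{5}$$
This holds for $\ell=1$ because gaps lie in $[0,1]$.

For $\ell\ge2$, apply (3) to $p_{\ell-1}$ with $(q,q')=(\hat q_\ell,q^*)$. AM–GM and the induction hypothesis give
$$|\mathrm{err}_a|\le\theta_\ell\,(g_a^{\ell-1}+V_{\ell-1})+2\gamma_\ell E_\ell\le\tfrac12g^*_a+\rho_\ell .$$
The quantity $g^*_a+\mathrm{err}_a$ equals $L_a\hat q_\ell$ plus a constant independent of $a$. Therefore
$$g^\ell_a=g^*_a+\mathrm{err}_a-\min_c\,(g^*_c+\mathrm{err}_c).$$
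Every term in the minimum is at least $-\rho_\ell$, and a term with $g^*_c=0$ is at most $\rho_\ell$. This proves (5).

By (5), $g^*_a\le2g^\ell_a+4\rho_\ell$. Averaging over $p_\ell$ gives $r_\ell\le2V_\ell+4\rho_\ell$. The theorem follows by unrolling
$$4\gamma_\ell\rho_\ell=\tfrac12\,(4\gamma_{\ell-1}\rho_{\ell-1})+\gamma_{\ell-1}V_{\ell-1}+8\gamma_\ell^2E_\ell .\qquad∎$$

**Corollary 3.** *Let $\tau_\ell=2^{\ell-1}\tau_1$. Suppose that, for each $\ell\ge2$, the oracle guarantees $\mathbb E_xE_\ell(x)\le R/n_{\ell-1}$ with probability at least $1-\delta/N$. Tune epoch $\ell$ as in Corollary 1 or 2, with $\tau_\ell$ in place of $T$. In the former case assume $\gamma_1\ge k^2\beta^2$. Then, with probability at least $1-\delta$,*
$$\widetilde{\mathrm{Reg}}_T=O\big(\tau_1+(T^2k^2\beta^2R)^{1/3}\big)\qquad\text{or}\qquad\widetilde{\mathrm{Reg}}_T=O\big(\tau_1+mk\sqrt{TR}\big),$$
*in globally or locally observable games respectively.*

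*Proof.* By a union bound, all the oracle guarantees hold with probability at least $1-\delta$. Both tunings satisfy $\gamma_iR/\tau_i\le V_i/2$, and $n_{i-1}\ge\tau_i/4$. Hence $\gamma_i\,\mathbb E_xE_i(x)\le2V_i$.

The sequence $\gamma_iV_i$ is nondecreasing, and $n_\ell=\tau_\ell/2$ for $\ell\ge2$. For these $\ell$, Theorem C.1 gives
$$n_\ell\,\mathbb E_x\,r_\ell(x)\le18\,\tau_\ell V_\ell+\tau_1\gamma_1/\gamma_\ell .$$
Both $\tau_\ell V_\ell$ and $\gamma_\ell$ grow by a factor of at least $\sqrt2$ per epoch. The first epoch costs at most $\tau_1$, so the total is $O(\tau_1+TV_N)$. ∎

The doubling schedule of BQJZ has $\tau_1=2$. Their corresponding bounds carry an additional factor $\log^2T$.
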